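# Optimal Late Fusion with Outlier Tasks and Task-specific Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Late fusion combines summaries from many related semiparametric tasks, some of which may be outliers. The guarantee of Bhattacharya, Chen and Liang for this problem contains the nuisance error of a single task, however many tasks are fused. It also charges $\varepsilon\lambda$ for a fraction $\varepsilon$ of outliers, where $\lambda$ is the largest error among $K$ tasks learned separately. We improve both terms by averaging a score of small bias with weights built from a second family of scores. For general moment models, the bias of the averaged score replaces the single-task nuisance error, which remains only with a factor $\varepsilon$. When bias can be traded for variance at a polynomial rate, the outlier cost falls to $\varepsilon\lambda/\log K$. The analysis needs two moments and no consistent initial estimators. In the partial linear model we prove matching lower bounds, both for black-box nuisance estimates and, outside a narrow range of $\varepsilon$, for Hölder nuisance functions of smoothness at most one.

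## 1 Introduction

Many studies draw on a large number of sites, each holding a modest sample. The effect of interest is often nearly the same at most sites, while outcome regressions and treatment policies vary freely. A method for such data should pool the sites that agree, withstand those that do not, and exchange only summaries.

Bhattacharya, Chen and Liang [3] address this by combining double machine learning [5] with the penalized fusion of Duan and Wang [7]. There are $K$ tasks with $n$ observations each. The parameters in a set $S$ of at least $(1-\varepsilon)K$ tasks lie within $\delta$ of a common value. Their main result, Theorem 3.1 in [3], is

$$
\max_{k\in S}\|\hat\theta_k-\theta_k\|=O_{\mathbb P}\Big(\frac1{\sqrt{nK}}+\rho_n+\min\{\delta,\lambda\}+\varepsilon\lambda\Big),\qquad \lambda\asymp\sqrt{\frac{\log K}{n}}+\rho_n. \tag{1.1}
$$

Here $\rho_n=r_n+r_n'\delta_\theta+\delta_\theta^2$. The quantity $r_n$ is the bias caused by nuisance estimation in one task, $r_n'$ is the $L^2$ error of the score, and $\delta_\theta$ is the error of the initial estimators. Neither $\rho_n$ nor $\varepsilon\lambda$ decreases with $K$.

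Without outliers, a familiar remedy is to undersmooth at each site and let averaging remove the extra variance [20]. Outliers obstruct this remedy, because noisier summaries make it harder to tell which tasks belong together. We therefore use different scores for averaging and for deciding how much each task counts. The weights in turn combine several levels of smoothing. They inherit the bias of the finest level at roughly the variance cost of the coarsest.

Several recent papers treat neighboring problems. Chen and Mukherjee [4] obtain pooled rates for separated clusters of semiparametric tasks, provided the nuisance bias is already no larger than the pooled error. Tian, Li and Avella Medina [19] study parametric tasks with adversarial contamination, for which a cost $\varepsilon/\sqrt n$ is unavoidable. That lower bound does not apply to the model of [3], where each outlier task is still an i.i.d. sample. Kim [10] removes task-wise eigenvalue conditions in linear regression.

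The closest sharp result is that of Kotekal and Gao [11], who also credit independent work of Carpentier and Verzelen. For Gaussian summaries with a common variance $1/n$ and no nuisance bias, they show that outliers cost $\varepsilon/\sqrt{n\log(e+\varepsilon^2K)}$. Other known noise laws are treated in [6]. For a single semiparametric task, rates below $\sqrt n$-consistency and estimators based on close pairs go back to Robins et al. [15, 16]; see also [1, 17]. To our knowledge, the joint effect of outlier tasks and nuisance bias has not been determined before.

**Summary of contributions.**

(i) In general moment models, we replace the term $\rho_n+\varepsilon\lambda$ of (1.1) by the bias of a freely chosen pooling score, plus $\varepsilon r_n$, plus an outlier term that decreases with $K$ (Theorem 3.1). The common parameter can be estimated even if no single task identifies it. The case without consistent initial estimators was left open in [3].

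(ii) For the partial linear model with unrelated $s$-Hölder nuisance functions on $[0,1]^p$, $s\le1$, put
$$
\sigma(x)=\sqrt{x/n}+(x/n^2)^{2s/(4s+p)}. \tag{1.2}
$$
For $K^{-s/(4s+p)}\le\varepsilon\le c$ and $\log K\le n^c$, we show that the minimax rate is
$$
\sigma(1/K)+\min\{\delta,\sigma(\log K)\}+\varepsilon\,\frac{\sigma(\log K)}{\log K} \tag{1.3}
$$
up to constants (Theorem 3.2). When the second term of (1.2) dominates, the outlier cost differs from the Gaussian one in the powers of both $n$ and $\log K$.

(iii) When only black-box nuisance estimates are available, every term of our bound is necessary (Proposition 3.1).

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary material.

## 2 Methods

We first describe the statistics that a task must supply, then the fusion step, and finally an example.

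### 2.1 General framework

There are $K\ge2$ independent tasks, each with $n$ i.i.d. observations. The parameter $\theta_k\in\Theta\subset\mathbb R^d$ satisfies
$$
M_k(\theta_k)=0,\qquad M_k(\theta)=E_k[m(Z,\theta,\eta_k)],
$$
where $\eta_k$ is a task-specific nuisance parameter. Fix constants $A\ge8$ and $\beta\ge1$, with $\operatorname{diam}\Theta\le A$. The variance of a vector means the trace of its covariance matrix. Constants $c,C$ depend only on the fixed model constants, including $d$. In error bounds, $C$ may also depend on the confidence level $\gamma$.

Each task divides its sample into four equal folds: one for training, one for pooling and two for screening. We condition throughout on a $\sigma$-field $\mathcal G$, such as that generated by the training folds.

The pooling fold supplies a *pooling score* $U_k(\theta)$. It estimates $M_k(\theta)$ up to a positive factor, with small bias and possibly large variance.

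The screening folds are described by a *rate function* $\sigma:(0,\infty)\to(0,\infty)$, with $\sigma(x)$ nondecreasing and $\sigma(x)/\sqrt x$ nonincreasing. One may think of $\sigma(x)$ as the accuracy of one task at confidence $1-e^{-x}$. For each integer $1\le\ell\le\lceil\log K\rceil$, each screening fold supplies scores
$$
D_{j,a}(\theta),\qquad 0\le j\le J=\lceil\log_2\ell\rceil,\qquad 1\le a\le N_j=\Big\lfloor\frac{4^{-\beta j}\,\ell}{A\,\sigma(\ell)^2}\Big\rfloor. \tag{2.1}
$$
Higher levels $j$ have fewer scores and will be required to have less bias. Different values of $\ell$ may reuse the same data.

**Example 2.1 (Black-box learners).** Let $\tilde\eta_k$ be computed from the training folds, which generate $\mathcal G$. Put $v_k(\theta)=E[m(Z,\theta,\tilde\eta_k)\mid\mathcal G]$. As in [3], suppose that
$$
\|v_k(\theta)-M_k(\theta)\|\le r_n,\qquad E[\|m(Z,\theta,\tilde\eta_k)\|^2\mid\mathcal G]\le A\qquad\text{for all }k,\theta. \tag{2.2}
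$$
Evaluating $m(\cdot,\theta,\tilde\eta_k)$ at distinct observations gives (2.1) with $\sigma(x)=\sqrt{x/n}$ and $\beta=1$. The default pooling score is the average of $m(\cdot,\theta,\tilde\eta_k)$ over the pooling fold.

### 2.2 Late fusion with multilevel weights

Fix a task $k$, a point $\theta$ and an integer $\ell$. Put $R=C_1\sigma(\ell)$ and $q=(C_0+1)\ell$. The constants $C_0$, $C_1$ and $B$ used in this section are chosen in Lemma A.1. Given a resolution $h\ge R/\ell$, we want a weight whose mean is of order one when $\|M_k(\theta)\|$ is small compared with $h$, and decays like $h/\|M_k(\theta)\|$ beyond that.

From the first screening fold, form the polynomial
$$
\Phi_\omega(z_0,\dots,z_J)=\prod_{j=0}^J\prod_{a=1}^{N_j}\Big(1+(z_j-z_{j+1})\frac{\langle\omega,D_{j,a}(\theta)\rangle}{N_j}\Big),\qquad z_{J+1}=0.
$$
Let $\Phi_\omega^\flat$ be what remains after deleting every monomial whose degree in some $z_j$ exceeds $\alpha_j=\lceil20\ell\,2^{-j/2}\rceil$. Let $\Pi$ be the average of $\Phi^\flat_\omega(\mathrm i,\dots,\mathrm i)$ over the cube $\|\omega\|_\infty\le1/(2\sqrt d\,h)$, where $\mathrm i^2=-1$. By symmetry in $\omega$, $\Pi$ is real.

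From the second screening fold, let $\xi_1,\dots,\xi_{2q-1}$ be the means of disjoint blocks of $\lfloor N_0/(2q)\rfloor$ scores of level $0$. The weight is
$$
W_k(\theta;\ell,h)=\begin{cases}h/\max\{h,\|\xi_1\|\},&h>R/4,\\[2pt] \Pi\cdot\mathbf 1\{\operatorname{median}_i\|\xi_i\|\le R/2\},&h\le R/4.\end{cases} \tag{2.3}
$$

Before truncation, $\Phi_\omega(\mathrm i,\dots,\mathrm i)$ involves only level $J$ and estimates a complex exponential of its mean. Truncation lets the coarser levels do most of the work, as in multilevel Monte Carlo [9]. The use of Fourier weights follows [11], and that of products of independent replicates follows [18].

The weighted equation is solved by a search over nets, in the manner of Le Cam [12]. Put $H=A^2B$ and $\kappa=1/(6H^2)$. Given a set $\Theta'\subseteq\Theta$, let $\mathcal N_t$ be a maximal $\kappa t$-separated subset. A *search with criteria $F_t$ and tolerance $t_*$* starts at any point of $\Theta'$. For $t=A,A/2,A/4,\dots$, while $t>t_*$, it moves to a minimizer of $F_t$ among the points of $\mathcal N_t$ within $2t$ of the current point.

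The set $\Theta_0$ and the bounds $\tau,r_n$ below are specified in Section 3.

> **Algorithm 1 (Weighted late fusion).** Put $t_*=\tau/\sqrt K$ and $\bar\ell=\min\{\lceil\log K\rceil,\lfloor\sigma(1)^{-1/(\beta+2)}\rfloor\}$. For $t>t_*$, put
> $$\ell_t=\min\{\bar\ell,\lceil B^{-1}\log(t/t_*)\rceil\},\qquad h_t=4At+r_n+C_1\sigma(\ell_t)/\ell_t .$$
>
> i. Obtain $\hat\theta_0$ by searching $\Theta_0$ with tolerance $t_*$ and criteria
> $$F_t(\theta)=\Big\|\frac1K\sum_{k=1}^KW_k(\theta;\ell_t,h_t)\,U_k(\theta)\Big\|.$$
>
> ii. In each task, split the level-$0$ scores of one screening fold, for $\ell=\lceil\log K\rceil$, into $2\lceil\log(K/\gamma)\rceil-1$ equal blocks. Obtain $\tilde\theta_k$ by searching $\Theta$ with tolerance $\sigma(\log K)$, using the median norm of the block means as criterion. If there are too few scores, take any $\tilde\theta_k\in\Theta$.
>
> iii. Let $\hat\theta_k$ be the projection of $\hat\theta_0$ onto the ball of radius $\lambda$ around $\tilde\theta_k$.

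**Remark 2.1 (Implementation).** The algorithm does not use $\varepsilon$, $\delta$ or $S$. Step i takes $O(\log(2+\sqrt K/\tau))$ rounds, whereas [3] uses one. In each round a task sends a bounded number of vectors. Step iii is a limited translation rule [8].

### 2.3 Example: partial linear model

Let $Z=(X,T,Y)$ with $X\in[0,1]^p$. In task $k$, suppose that
$$
E[Y\mid T,X]=\theta_kT+f_k(X),\qquad E[T\mid X]=g_k(X),\qquad \operatorname{Var}(T\mid X)=V_k .
$$
The usual orthogonal score, with $\mu_k=E[Y\mid X]$, is
$$
m=\{\theta(T-g_k)-(Y-\mu_k)\}(T-g_k), \tag{2.4}
$$
and $M_k(\theta)=V_k(\theta-\theta_k)$. For two observations from the same task, define
$$
D(Z,Z';\theta)=\tfrac12(T-T')\{\theta(T-T')-(Y-Y')\}. \tag{2.5}
$$

Suppose that $f_k$ and $g_k$ are $s$-Hölder, and take $\sigma$ from (1.2). A *$u$-partition* divides $[0,1]^p$ into equal cubes whose side is of order $u^{1/(2s)}$, with a small enough constant.

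The pooling score uses a $\sigma(1/K)$-partition with cell volume $\pi$. It is the average of $\pi^{-1}D\,\mathbf 1\{X,X'\text{ share a cell}\}$ over all pairs in the pooling fold.

Level $j$ of (2.1) uses its own subsample of size $\lfloor2^{-j-4}n\rfloor$ and a $2^{-j}\sigma(\ell)$-partition. We scan the subsample and pair each point with the unpaired earlier point in its cell, if there is one. Each pair gives one score (2.5). Here $\mathcal G$ is generated by the covariates of the screening folds.

## 3 Theoretical results

### 3.1 Main results

We use the notion of relatedness from [3, 7].

**Assumption 3.1 (Task similarity).** There are $S\subseteq[K]$ and $\theta_0\in\Theta$ with $|S^c|\le\varepsilon K$ and $\|\theta_k-\theta_0\|\le\delta$ for $k\in S$.

The next two assumptions are required on a $\mathcal G$-measurable event of probability at least $1-\Delta_n$. Expectations and independence are conditional on $\mathcal G$.

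**Assumption 3.2 (Collective identification).** For $k\in S$, $M_k$ is $A$-Lipschitz on $\Theta$. There is a known $\mathcal G$-measurable set $\Theta_0\subseteq\Theta$ containing $\theta_0$ on which $\Gamma_k(\theta)=\langle M_k(\theta)-M_k(\theta_0),\theta-\theta_0\rangle$ satisfies
$$
\Gamma_k(\theta)\ge0\quad(k\in S),\qquad \frac1K\sum_{k\in S}\Gamma_k(\theta)\ge\frac{\|\theta-\theta_0\|^2}{A}.
$$

This allows $M_k(\theta)=\Sigma_k(\theta-\theta_k)$ with singular positive semidefinite matrices $\Sigma_k$ whose average is well conditioned.

**Assumption 3.3 (Scores).** The pooling and screening folds of all tasks are mutually independent. For every $k$ and $\theta\in\Theta$:

(i) $\|EU_k(\theta)-a_kM_k(\theta)\|\le b$ and $\operatorname{Var}U_k(\theta)\le\tau^2$, where $a_k\in[1,A]$ may be unknown and $\tau\ge\sigma(1)$.

(ii) There is $v_k(\theta)$ with $\|v_k(\theta)-M_k(\theta)\|\le r_n$ such that, for each $\ell$, the scores (2.1) are independent and
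$$
\|ED_{j,a}(\theta)-v_k(\theta)\|\le2^{-j}\sigma(\ell),\qquad E\|D_{j,a}(\theta)\|^2\le A .
$$

Thus $r_n$ is the part of the screening bias that cannot be reduced by moving to a higher level.

**Theorem 3.1.** *There is $c>0$, depending only on $(d,A,\beta)$, with the following property. Suppose that Assumptions 3.1–3.3 hold with $\varepsilon\le c$ and $\sigma(1)\le c$. Fix $\gamma\in(0,1)$ and put*
$$
L=\min\Big\{\log\Big(e+\frac{\varepsilon\sqrt K\,\sigma(1)}{\tau}\Big),\ \sigma(1)^{-1/(\beta+2)}\Big\},\qquad
\mathcal E=\frac{\tau}{\sqrt K}+b+\varepsilon\Big(r_n+\frac{\sigma(L)}{L}\Big).
$$

*(a) With probability at least $1-\gamma-\Delta_n$, $\ \|\hat\theta_0-\theta_0\|\le C(\mathcal E+\delta)$.*

*(b) Suppose also that*
$$
\|\theta-\theta_k\|/A\le\|M_k(\theta)\|\le A\|\theta-\theta_k\|\qquad\text{for all }k\in[K],\ \theta\in\Theta. \tag{3.1}
$$
*Take $\lambda=C\{r_n+\sigma(\log K)\}$. With probability at least $1-2\gamma-\Delta_n$,*
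$$
\max_{k\in S}\|\hat\theta_k-\theta_k\|\le C\big(\mathcal E+\min\{\delta,\lambda\}\big),\qquad \max_{k\in[K]}\|\hat\theta_k-\theta_k\|\le2\lambda .
$$
*The last inequality needs neither Assumption 3.1 nor Assumption 3.2.*

We describe three consequences, in increasing order of what is known about the nuisance parameters.

*Default scores.* In Example 2.1 we have $b=r_n$ and $\tau\asymp n^{-1/2}$. The bound becomes
$$
\frac1{\sqrt{nK}}+r_n+\min\{\delta,\lambda\}+\frac{\varepsilon}{\sqrt{nL}},\qquad L\asymp\min\{\log(e+\varepsilon^2K),n^{1/6}\}. \tag{3.2}
$$
The terms $r_n'\delta_\theta$ and $\delta_\theta^2$ of (1.1) have disappeared, and the logarithm in the outlier term has moved to the denominator.

*Retrained scores.* Let each task retrain its learner on half of the pooling fold and average the score on the other half. Suppose that (2.2) holds in mean square over this training sample. The law of total variance gives $\tau\le C(n^{-1/2}+r_n)$, and $b$ is now the bias *averaged over the training sample*. When $\delta=0$, the rest of the nuisance error enters only as $(K^{-1/2}+\varepsilon)r_n$. If the bias is bilinear in two separately trained learners, $b$ is bounded by the product of their biases, with no contribution from their variances [14].

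*Scores with adjustable bias.* If $r_n=0$ and $L\asymp\log K$, the outlier term is of order $\varepsilon\lambda/\log K$. The gain then applies to all of $\lambda$, including its nonparametric part.

**Remark 3.1 (Comparison of assumptions).** We read the hypotheses of [3] with derivative bounds uniform in $k$, a square-integrable envelope, and positive definite Jacobians, as its convex fusion step requires. They then give (2.2) and (3.1). If $\varepsilon$ and $\delta$ are below a small constant, Assumption 3.2 holds on a small ball around the coordinatewise median of the initial estimators, computed on the training folds. Otherwise the right side of (1.1) is at least of order $\lambda$, which the last inequality of Theorem 3.1 provides. Our guarantee is therefore never of larger order than (1.1).

### 3.2 Example: partial linear model

Fix $s\in(0,1]$ and $A_0\ge2$. Let $\mathcal P_s$ be the model of Section 2.3 in which, for every task:

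- $|\theta_k|\le1$ and $E[T^4+Y^4\mid X]\le A_0$;
- $V_k$ and the unknown density of $X$ take values in $[1/A_0,A_0]$;
- $f_k$ and $g_k$ are $s$-Hölder with constant $A_0$.

For a model $\mathcal P$, let $\mathcal R(\mathcal P)$ be the infimum of those $t$ for which some estimator satisfies $\mathbb P(\max_{k\in S}|\hat\theta_k-\theta_k|>t)\le1/4$, for all laws in $\mathcal P$ and all sets $S$ allowed by Assumption 3.1. The estimator may use all the raw data and may know $\varepsilon$ and $\delta$.

**Theorem 3.2 (Partial linear model).** *Let $\sigma$ be as in (1.2), and put $y=\varepsilon\sigma(1)/\sigma(1/K)$ and*
$$
\mathcal Q(x)=\sigma(1/K)+\min\{\delta,\sigma(\log K)\}+\varepsilon\,\sigma(x)/x .
$$
*There are $c,C>0$, depending only on $(p,s,A_0)$, such that for $n\ge C$, $\log K\le n^c$ and $\varepsilon\le c$,*
$$
c\,\mathcal Q\big(\log(e+\varepsilon^2K)\big)\le\mathcal R(\mathcal P_s)\le C\,\mathcal Q\big(\log(e+y)\big).
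$$
*Algorithm 1 attains the upper bound, while also satisfying $\max_{k\in[K]}|\hat\theta_k-\theta_k|\le C\sigma(\log K)$.*

The two bounds agree up to constants if $y\le1$, or if $y\ge K^a$ for a fixed $a>0$. They always agree within a factor of order $\log K$. Since $y\ge\varepsilon K^{2s/(4s+p)}$, the rate (1.3) follows.

Theorem 3.3 of [3] assumes twice differentiable nuisance functions. When these are unrelated across tasks, its bound is at least $n^{-4/(4+p)}$ for every $K$. For $p>4$ and $\varepsilon$ as in (1.3), Theorem 3.2 needs only Lipschitz functions and gives, at $\delta=0$,
$$
n^{-4/(4+p)}\Big\{K^{-2/(4+p)}+\varepsilon(\log K)^{-(2+p)/(4+p)}\Big\}.
$$
The factor in braces tends to zero even with a fixed fraction of outliers.

Some information about the nuisance functions is needed for such a gain. Let $\mathcal B_r$ be the model obtained from $\mathcal P_s$ by dropping the Hölder condition and requiring $|T|,|Y|\le1$. In it, the statistician is given $[-1,1]$-valued functions $\tilde g_k,\tilde\mu_k$ uniformly within $\sqrt r$ of $g_k,\mu_k$. This follows the structure-agnostic formulation of [2].

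**Proposition 3.1.** *For $r\le1$, $n\ge C$, $\log K\le n^{1/6}$ and $\varepsilon\le c$,*
$$
\mathcal R(\mathcal B_r)\asymp\frac1{\sqrt{nK}}+r+\min\Big\{\delta,\sqrt{\frac{\log K}n}\Big\}+\frac{\varepsilon}{\sqrt{n\log(e+\varepsilon^2K)}} .
$$

Hence (3.2) cannot be improved in this range without further assumptions.

## 4 Discussion

Robustness to outlier tasks need not prevent the bias reduction that many tasks make possible. Separating pooling from screening multiplies the single-task nuisance error by $\varepsilon$, and multilevel weights reduce the outlier cost further, to its minimax order in the partial linear model.

Our results are about rates. The constants are large, the dimension $d$ is fixed, and $\varepsilon$ must be below a constant. Theorem 3.2 leaves a logarithmic gap when $1\ll y\le K^{o(1)}$, and its lower bound uses outcome noise whose variance depends on the covariates. Smoothness above one under an unknown design is delicate even for one task [1], and we have not determined the rate there. It would also be of interest to combine these weights with the nuisance similarity studied in [3].

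## References

[1] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[3] Bhattacharya, S., Chen, Y. and Liang, M. (2025). Late fusion multi-task learning for semiparametric inference with nuisance parameters. arXiv:2507.07941.

[4] Chen, H. and Mukherjee, D. (2026). Adaptive estimation and inference in semi-parametric heterogeneous clustered multitask learning via Neyman orthogonality. arXiv:2605.01907.

[5] Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

[6] Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

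[7] Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics* 51.

[8] Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. *Journal of the American Statistical Association* 67.

[9] Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

[10] Kim, S.-J. (2026). Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126.

[11] Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

[12] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1.

[13] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

[14] Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

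[15] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

[16] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

[17] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48.

[18] Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.

[19] Tian, Y., Li, M. and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.

[20] Zhao, T., Cheng, G. and Liu, H. (2016). A partially linear framework for massive heterogeneous data. *Annals of Statistics* 44.

## Supplementary material

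In Sections A.1 and A.2 we condition on $\mathcal G$ and work on the event where the assumptions hold.

### A.1 Properties of the weights

We use the standard median-of-means bound. If $\xi_1,\dots,\xi_{2q-1}$ are independent and $E\|\xi_i-v\|^2\le\sigma_\xi^2$, then
$$
\mathbb P\big(\big|\operatorname{median}_i\|\xi_i\|-\|v\|\big|\ge u\big)\le(2\sigma_\xi/u)^{2q}. \tag{A.1}
$$
Indeed, the event forces $\|\xi_i-v\|\ge u$ for some $q$ indices, and there are at most $4^q$ choices of them.

**Lemma A.1.** *There are constants $C_0\in\mathbb N$, $C_1,B\ge1$ and $c>0$ such that the following holds. Let $\sigma(1)\le c$, $\ell\le\bar\ell$ and $h\ge R/\ell$. Then $W=W_k(\theta;\ell,h)$ and $v=v_k(\theta)$ satisfy:*

*(W1) $EW\ge1/B$ if $\|v\|\le h$;*

*(W2) $|EW|\le Bh/(h+\|v\|)$;*

*(W3) $EW^2\le e^{B\ell}$ and $(h+\|v\|)^2\operatorname{Var}W\le e^{B\ell}\sigma(1)^2$.*

*Proof.* The constant $C_0$ is determined in Step 2 and depends only on $\beta$. We have $J+1\le\ell$, $2^J\le2\ell$ and
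$$
\ell/\sigma(\ell)^2\ge\sigma(1)^{-2}\ge\ell^{2\beta+3}\sigma(1)^{-1/(\beta+2)}.
$$
For small $c$ it follows that
$$
N_j\ge\max\{16\ell^3,\,2q\},\qquad N_j\ge\frac{4^{-\beta j}\ell}{2A\sigma(\ell)^2}. \tag{A.2}
$$
Choose $C_1\ge A$ large enough that
$$
E\|\xi_i-v\|^2\le\sigma(\ell)^2+4qA/N_0\le(R/16)^2 .
$$
Note also that $R^2\le C_1^2\ell\sigma(1)^2$.

*Step 1: the case $h>R/4$.* Here $0\le W\le1$. Jensen's inequality gives $EW\ge h/(h+E\|\xi_1\|)$, which is at least $1/3$ when $\|v\|\le h$. Moreover,
$$
\Big|W-\frac h{\max\{h,\|v\|\}}\Big|\le\frac{\|\xi_1-v\|}{\max\{h,\|v\|\}}.
$$
Taking first and second moments gives (W2) and (W3). From now on let $h\le R/4$.

*Step 2: the size of $\Pi$.* Put $x=\max\{1,\|v\|/R\}$. Fix $\omega$ in the cube, so that $\|\omega\|\le1/(2h)\le\ell/(2R)$, and put $y_{j,a}=\langle\omega,D_{j,a}\rangle$. By Assumption 3.3 and (A.2),
$$
|Ey_{j,a}|\le\ell x,\qquad Ey_{j,a}^2/N_j\le4^{\beta j}\ell .
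$$
For complex $w$ and a real random variable $y$,
$$
E|1+wy/N|^2\le1+2|w||Ey|/N+|w|^2Ey^2/N^2 .
$$
Consider the torus $|z_j|=\varrho_j:=x^{-1}2^{-(\beta+1)j}$, on which $|z_j-z_{j+1}|\le2\varrho_j$. Independence gives
$$
\log E|\Phi_\omega(z)|^2\le\sum_j\big(4\varrho_j\ell x+4\varrho_j^24^{\beta j}\ell\big)\le8\ell\sum_j4^{-j}\le12\ell .
$$
By Cauchy's formula and Minkowski's inequality, the coefficient of $\prod_jz_j^{i_j}$ has $L^2$ norm at most $e^{6\ell}\prod_j\varrho_j^{-i_j}$. Since $\sum_j(j+1)\alpha_j$ is at most an absolute constant times $\ell$,
$$
(E\Pi^2)^{1/2}\le e^{6\ell}\prod_j(\alpha_j+1)\varrho_j^{-\alpha_j}\le(2x)^{C_0\ell} \tag{A.3}
$$
for an integer $C_0$ depending only on $\beta$.

*Step 3: the mean of $\Pi$ when $\|v\|\le R$.* Put $\phi=E\Phi_\omega$, so that $E\Phi_\omega^\flat=\phi^\flat$. Let $\bar v_j=N_j^{-1}\sum_aED_{j,a}$ and $\bar v_{-1}=0$. The increments $e_j=\langle\omega,\bar v_j-\bar v_{j-1}\rangle$ satisfy $|e_j|\le\frac32\ell2^{-j}$. Summation by parts gives
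$$
\sum_j(z_j-z_{j+1})\langle\omega,\bar v_j\rangle=\sum_jz_je_j .
$$
Apply $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ to each factor of $\phi$. When all $|z_j|\le2$, the quadratic terms sum to at most $\sum_j8\ell^2/N_j\le1/2$. Hence
$$
|\phi(z)|\le2\exp\Big(\tfrac32\ell\sum_j2^{-j}|\operatorname{Re}z_j|\Big). \tag{A.4}
$$

For a nonempty set $\mathcal J$ of levels, let $\phi_{\mathcal J}$ be the sum of those monomials of $\phi$ whose degree in $z_j$ exceeds $\alpha_j$ for every $j\in\mathcal J$. Fix $z_j=\mathrm i$ for $j\notin\mathcal J$, and apply Cauchy's estimate on $|z_j|=2$ for $j\in\mathcal J$. By (A.4),
$$
|\phi_{\mathcal J}(\mathrm i,\dots,\mathrm i)|\le2\prod_{j\in\mathcal J}e^{3\ell2^{-j}}2^{-\alpha_j}\le2\prod_{j\in\mathcal J}e^{-10\ell2^{-j/2}}\le2e^{-7|\mathcal J|\sqrt\ell}.
$$
Inclusion–exclusion shows that, at $(\mathrm i,\dots,\mathrm i)$,
$$
|\phi^\flat-\phi|\le2\{(1+e^{-7\sqrt\ell})^\ell-1\}\le\frac1{8\ell}.
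$$

At that point only level $J$ contributes to $\phi$. Using $|\log(1+w)-w|\le|w|^2$ for $|w|\le1/2$, we get
$$
\phi(\mathrm i,\dots,\mathrm i)=\exp(\mathrm i\langle\omega,\bar v_J\rangle+w'),\qquad |w'|\le\ell^2/N_J\le1/(16\ell).
$$
This is within $1/(8\ell)$ of $e^{\mathrm i\langle\omega,\bar v_J\rangle}$. Let $\psi(u)$ be the average of $e^{\mathrm i\langle\omega,u\rangle}$ over the cube. We have shown that
$$
|E\Pi-\psi(\bar v_J)|\le\frac1{4\ell},\qquad\text{where }\|\bar v_J-v\|\le R/\ell\le h. \tag{A.5}
$$
The function $\psi$ is a product of sinc functions. It satisfies $\psi(u)\ge\cos1>1/2$ for $\|u\|\le2h$, and $|\psi(u)|\le\min\{1,2dh/\|u\|\}$ everywhere.

*Step 4: the indicator.* Let $G$ be the indicator in (2.3). It is independent of $\Pi$. By (A.1), $EG\ge3/4$ if $\|v\|\le h$, and $EG\le(4x)^{-2q}$ if $\|v\|>R$.

If $\|v\|\le h$, then (A.5) gives $E\Pi\ge1/4$, which proves (W1). If $\|v\|\le R$, then (A.5) gives
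$$
(h+\|v\|)|EW|\le(2h+\|\bar v_J\|)|\psi(\bar v_J)|+\frac{R}{2\ell}\le(2d+3)h .
$$
If $\|v\|>R$, then (A.3) and $q=(C_0+1)\ell$ give
$$
|EW|\le(2x)^{-2\ell}\le\frac1{\ell x}\le\frac h{\|v\|}.
$$
This proves (W2). In all cases $EW^2=E\Pi^2\,EG\le4^{C_0\ell}x^{-2}$ and $h+\|v\|\le2Rx$, which proves (W3). ∎

### A.2 Proof of Theorem 3.1

**Lemma A.2.** *Consider a search of $\Theta'$ with tolerance $t_*$. Let $\theta^*\in\Theta'$ and $\bar t\ge t_*$. Suppose that, at every scale $t>\bar t$ and every $\theta\in\mathcal N_t$ with $\|\theta-\theta^*\|\le3t$,*
$$
\|\theta-\theta^*\|/H-\kappa t\le F_t(\theta)\le H\|\theta-\theta^*\|+\kappa t. \tag{A.6}
$$
*Then the output is within $5\bar t$ of $\theta^*$. At each scale, (A.6) concerns at most $(1+6/\kappa)^d$ points.*

*Proof.* Suppose that the current point is within $t$ of $\theta^*$ at the start of a scale $t>\bar t$. This is true for $t=A$. Some net point lies within $\kappa t$ of $\theta^*$. It is a candidate, and its criterion is at most $(H+1)\kappa t$. Every candidate lies within $3t$ of $\theta^*$, so the minimizer is within $H(H+2)\kappa t\le t/2$ of $\theta^*$.

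By induction, the error is at most $\bar t$ on reaching the first scale $t\le\bar t$. The remaining moves total at most $4\bar t$. The last claim follows by comparing volumes. ∎

*Proof of part (a).* Put $\ell=\lceil L/(2B)\rceil$. Since $\tau\ge\sigma(1)$, we have $1\le L\le2\bar\ell$, and so $\ell\le\bar\ell$. For a large constant $C'$, put
$$
\bar t=C'\big\{e^{B\ell}t_*+b+\delta+\varepsilon\big(r_n+\sigma(\ell)/\ell\big)\big\}.
$$
Fix a scale $t>\bar t$ and a point $\theta\in\mathcal N_t$ within $3t$ of $\theta_0$. Then $\ell_t\ge\ell$. Write $W_k=W_k(\theta;\ell_t,h_t)$, $w_k=EW_k$ and $\hat\Psi=K^{-1}\sum_kW_kU_k(\theta)$.

For $k\in S$ we have $\|v_k(\theta)\|\le A(3t+\delta)+r_n\le h_t$. Hence $1/B\le w_k\le B$ by (W1) and (W2). Define
$$
\Psi=\frac1K\sum_{k\in S}w_ka_k\{M_k(\theta)-M_k(\theta_0)\}.
$$
The Lipschitz bound gives $\|\Psi\|\le H\|\theta-\theta_0\|$. Taking the inner product with $\theta-\theta_0$ and using Assumption 3.2 gives $\|\Psi\|\ge\|\theta-\theta_0\|/H$.

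For every $k$ we have $\|M_k(\theta)\|\le h_t+\|v_k(\theta)\|$. So (W2) gives $|w_k|\le B$ and $|w_k|\|M_k(\theta)\|\le Bh_t$. Since $W_k$ and $U_k$ are independent,
$$
\|E\hat\Psi-\Psi\|\le Bb+A^2B\delta+AB\varepsilon h_t\le\kappa t/2 .
$$
The last step holds for small $c$ and large $C'$, because $\sigma(\ell_t)/\ell_t\le\sigma(\ell)/\ell$.

Next, $b\le h_t$ implies $\|EU_k\|\le(A+1)(h_t+\|v_k(\theta)\|)$. By (W3),
$$
\operatorname{Var}(W_kU_k)=EW_k^2\operatorname{Var}U_k+\|EU_k\|^2\operatorname{Var}W_k\le Ce^{B\ell_t}\tau^2\le C\tau^2t/t_* .
$$
Therefore $\operatorname{Var}\hat\Psi\le Ctt_*$, and Chebyshev's inequality gives
$$
\mathbb P(\|\hat\Psi-E\hat\Psi\|>\kappa t/2)\le Ct_*/t .
$$
The points to be checked are fixed given $\mathcal G$, and there are boundedly many at each dyadic scale. A union bound shows that (A.6) holds at all of them except with probability $Ct_*/\bar t\le\gamma$. Lemma A.2 then gives $\|\hat\theta_0-\theta_0\|\le5\bar t$.

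It remains to bound $\bar t$. Monotonicity gives $\sigma(\ell)/\ell\le2B\sigma(L)/L$. With $y=\varepsilon\sigma(1)/t_*$,
$$
e^{B\ell}t_*\le e^B(e+y)^{1/2}t_*\le C\Big(1+\frac y{\log(e+y)}\Big)t_*\le C\Big(t_*+\frac{\varepsilon\sigma(L)}L\Big).
$$
Thus $\bar t\le C(\mathcal E+\delta)$. ∎

*Proof of part (b).* Put $q=\lceil\log(K/\gamma)\rceil$, and let $N_0$ be the count in (2.1) for $\ell=\lceil\log K\rceil$. We claim that $\max_k\|\tilde\theta_k-\theta_k\|\le\lambda$ with probability at least $1-\gamma$.

If $N_0<2q$, then $\sigma(\log K)$ is bounded below by a constant depending on $\gamma$. The claim follows by taking $\lambda\ge\operatorname{diam}\Theta$.

Otherwise, each block mean has mean squared distance at most $\sigma_\xi^2$ from $M_k(\theta)$, where $\sigma_\xi=C\{r_n+\sigma(\log K)\}$. By (3.1) and (A.1), condition (A.6) with $\theta^*=\theta_k$ fails at a given point with probability at most $(2\sigma_\xi/(\kappa t))^{2q}$. For large $C'$, the sum over all relevant points and scales $t>C'\sigma_\xi$ is at most $e^{-q}\le\gamma/K$. Lemma A.2 and a union bound over tasks prove the claim.

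On this event the ball in step iii contains $\theta_k$. Projection onto it therefore gives
$$
\|\hat\theta_k-\theta_k\|\le\min\{2\lambda,\|\hat\theta_0-\theta_k\|\}.
$$
Combining this with part (a) finishes the proof. ∎

### A.3 Proof of the upper bound in Theorem 3.2

Put $\nu=p/(2s)$, so that a $u$-partition has cell volume $\pi\asymp u^\nu$. From (1.2),
$$
x\le\sigma(x)^2\min\{n,\,n^2\sigma(x)^\nu\}\le2^{2+\nu}x. \tag{A.7}
$$
Take $\Theta_0=\Theta=[-1,1]$. Since $M_k(\theta)=V_k(\theta-\theta_k)$, Assumption 3.2 and (3.1) hold for large $A$. We verify Assumption 3.3 with $v_k=M_k$, $r_n=0$ and $\beta=1+\nu/2$.

Write $\nabla g=g_k(X)-g_k(X')$ and $\nabla f=f_k(X)-f_k(X')$. The score (2.5) satisfies
$$
E[D\mid X,X']=M_k(\theta)+\tfrac12(\nabla g)^2(\theta-\theta_k)-\tfrac12\nabla g\,\nabla f,\qquad E[D^2\mid X,X']\le C .
$$
Its conditional bias is thus at most $u$ when $X$ and $X'$ share a cell of a $u$-partition.

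*Pooling.* Let $u=\sigma(1/K)$ and $a_k=\pi^{-1}\mathbb P(X,X'\text{ share a cell})$. Then $1\le a_k\le A_0$ and $|EU_k-a_kM_k|\le A_0u$.

The kernel of $U_k$ has second moment at most $C/\pi$. Its conditional mean given one observation is bounded in absolute value by $C(1+T^2+Y^2)$. Hoeffding's variance formula and (A.7) give
$$
\operatorname{Var}U_k\le C\Big(\frac1n+\frac1{n^2\pi}\Big)\le CKu^2 .
$$
We may therefore take $b=C\sigma(1/K)$ and $\tau=C\sqrt K\sigma(1/K)\ge\sigma(1)$.

*Screening.* Disjoint pairs give conditionally independent scores, so it remains to count them. Consider a subsample of size $n'$. Unpaired points always occupy distinct cells. Once half of the subsample has been scanned, and as long as fewer than $n'/8$ pairs have formed, there are at least $n'/4$ unpaired points. The next point is then paired with conditional probability at least $n'\pi/(4A_0)$.

The number of pairs thus stochastically dominates
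$$
\min\big\{n'/8,\ \operatorname{Bin}(\lfloor n'/2\rfloor,\min\{1,n'\pi/(4A_0)\})\big\}.
$$
By Chernoff's bound, it is at least $N'=c\min\{n',n'^2\pi\}$ except with probability $e^{-N'}$.

At level $j$, (A.7) gives
$$
N'\ge c\,4^{-\beta j}\ell/\sigma(\ell)^2\ge c\,(2\ell)^{-2\beta}\sigma(1)^{-2}.
$$
The first bound supplies (2.1) for large $A$. The second exceeds $n^{2c_0}$ when $\log K\le n^{c_0}$, $c_0$ is small and $n$ is large. A union bound over tasks, folds, $\ell$ and $j$ gives
$$
\Delta_n\le CK(\log K)^2e^{-n^{2c_0}}\le1/12 .
$$
For small $c_0$, the second entry in the minimum defining $L$ is not active, so $L\asymp\log(e+y)$. Apply Theorem 3.1 with $\gamma=1/12$. ∎

### A.4 Proofs of the lower bounds

We use random perturbations of the nuisance functions as in [16], and a decomposition into connected components as in [17]. The construction makes the likelihood ratio a polynomial in $\theta$ with orthogonal coefficients.

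**Lemma A.3.** *Let $0<u\le c$ and $nw^p\le c$. There are laws $Q_\theta$, $|\theta|\le u$, for the sample of one task with the following properties. Each $Q_\theta$ is a mixture of partial linear models with coefficient $\theta$, uniform $X$, $|T|,|Y|\le1$ and $\operatorname{Var}(T\mid X)=1/2$. The functions $f,g$ are bounded by $C\sqrt u$ and have $s$-Hölder constants at most $C\sqrt u\,w^{-s}$. Moreover,*
$$
\frac{dQ_\theta}{dQ_0}=\sum_{j=0}^n\theta^j\Lambda_j,\qquad \chi:=\log\sum_{j=0}^nu^{2j}E_0\Lambda_j^2\le Cn^2w^pu^2,
$$
*where the $\Lambda_j$ are orthogonal in $L^2(Q_0)$. There is also such a family with $f=g=0$ and $\chi\le nu^2$.*

*Proof.* For $z\in\mathbb Z^p$ put
$$
\varphi_z(x)=\prod_{i=1}^p\cos\big(\tfrac\pi2(x_i/w-z_i)\big)\mathbf 1\{|x_i/w-z_i|<1\},
$$
so that $\sum_z\varphi_z^2=1$. Let $\zeta=\sum_z\epsilon_z\varphi_z$, with independent uniform signs $\epsilon_z$. This field is bounded by $C$ and is $C/w$-Lipschitz. At each point it is symmetric with variance one. Set
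$$
g=\sqrt u\,\zeta,\qquad g^*=(\tfrac12+u)\zeta/\sqrt u,\qquad f=-\theta g^* .
$$
Let $T\in\{-1,0,1\}$ and $Y\in\{-1,1\}$ satisfy
$$
\mathbb P(T=\pm1\mid X)=\tfrac14+\tfrac12(g^2\pm g),\qquad E[Y\mid T,X]=\theta(T-g^*).
$$
For small $u$ these are valid laws with the stated properties. Let $Q_\theta$ be the law of $n$ observations, mixed over the signs.

Under $Q_0$, the $Y_i$ are independent uniform signs, independent of everything else. Let $\mathbf X,\mathbf T$ denote all covariates and treatments. Then
$$
\frac{dQ_\theta}{dQ_0}=\sum_{I\subseteq[n]}\theta^{|I|}c_I\prod_{i\in I}Y_i,\qquad c_I=E\Big[\prod_{i\in I}\{T_i-g^*(X_i)\}\,\Big|\,\mathbf X,\mathbf T\Big].
$$
The terms are orthogonal, which gives the stated expansion.

Join $i$ and $i'$ if $\|X_i-X_{i'}\|_\infty\le2w$. Different connected components involve disjoint sets of signs, so $\sum_Iu^{2|I|}c_I^2$ factorizes over components. For an isolated point, Bayes' rule gives
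$$
E[\zeta(X_i)\mid X_i,T_i]=\frac{\sqrt u}{1/2+u}\,T_i .
$$
Hence $c_{\{i\}}=0$, and the factor is one.

Now consider a component of size $j\ge2$. The posterior density of its signs relative to the prior lies between $e^{-Cj\sqrt u}$ and $e^{Cj\sqrt u}$. Thus $|E[\zeta(X_i)\mid\mathbf X,\mathbf T]|\le C^j\sqrt u$, and so $|c_{\{i\}}|\le C^j$. For subsets with $|I|\ge2$ we have $u^{|I|}|c_I|\le(C\sqrt u)^{|I|}\le C^ju$. After enlarging $C$, the factor of the component is at most $1+C^ju^2$.

A given set of $j$ points is connected with probability at most $j^{j-2}(4w)^{p(j-1)}$, by a union bound over spanning trees. These events are independent for disjoint sets. Expand the product over components, and bound it by the sum over all families of disjoint connected sets. Taking expectations gives
$$
\chi\le\sum_{j\ge2}\binom nj j^{j-2}(4w)^{p(j-1)}C^ju^2\le Cn^2w^pu^2
$$
when $nw^p\le c$.

Finally, if $f=g=0$, the likelihood ratio is $\prod_i(1+\theta T_iY_i)$ and $\chi=n\log(1+u^2/2)$. ∎

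*Proof of the lower bound in Theorem 3.2.* Given $u$, take $w=Cu^{1/(2s)}$, so that the Hölder condition holds. Use the first family of Lemma A.3 if $nw^p\le c$, and the second otherwise. In either case $\chi\le Cu^2\min\{n,n^2u^\nu\}$. By (A.7), for a small constant $c'$,
$$
u=c'\sigma(x)\quad\Longrightarrow\quad\chi\le x/100. \tag{A.8}
$$
We apply this at three values of $x$, each at most a constant times $\log K$, so $u$ is small. Each time we construct two hypotheses with $\chi^2$-divergence at most $0.02$, and hence total variation at most $0.08$. Signs are drawn independently for each task.

*The pooled term.* Take $x=1/K$, and compare $\theta_k\equiv0$ with $\theta_k\equiv u$. The divergence is at most $e^{K\chi}-1\le0.02$. An estimator with error below $u/2$ distinguishes the two, so $\mathcal R\ge c\,\sigma(1/K)$.

*The heterogeneity term.* Take $x=\log K$. Compare $\theta_k\equiv0$ with the hypothesis that one uniformly chosen task has coefficient $\min\{\delta,u\}$ and the others have coefficient zero. Both allow $S=[K]$. The divergence is at most $(e^\chi-1)/K\le0.01$. Hence $\mathcal R\ge c\min\{\delta,\sigma(\log K)\}$.

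*The outlier term.* Let $\varepsilon>0$. Take $x=\ell=\lceil\log(e+\varepsilon^2K)\rceil+5$ and $\vartheta=\varepsilon u/(30\ell)$. We match moments by duality, as in [13]. Bernstein's inequality for polynomials states that $|P'(t)|\le\ell(a^2-t^2)^{-1/2}\sup_{[-a,a]}|P|$ for $|t|<a$ and $\deg P\le\ell$. With $a=u/2$ it gives
$$
|P(\vartheta)-P(0)|\le\frac{\varepsilon}{10}\sup_{[-u/2,u/2]}|P| .
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu^+-\mu^-$ on $[-u/2,u/2]$, of total variation at most $\varepsilon/10$, such that $\int P\,d\mu=P(\vartheta)-P(0)$ for all these $P$. Taking $P=1$ shows that $\mu^+$ and $\mu^-$ have a common mass $\bar\mu\le\varepsilon/20$. Define
$$
\pi_0=\frac{\delta_0+\mu^+}{1+\bar\mu},\qquad \pi_1=\frac{\delta_\vartheta+\mu^-}{1+\bar\mu},
$$
where $\delta_t$ is the point mass at $t$. Their moments agree up to order $\ell$. For $j>\ell$, their $j$th moments differ by at most $\varepsilon(u/2)^j$.

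Let $\bar Q_i=\int Q_\theta\,\pi_i(d\theta)$. Since $\bar Q_0\ge Q_0/2$, orthogonality and (A.8) give
$$
\chi^2(\bar Q_1\,\|\,\bar Q_0)\le2\varepsilon^2\sum_{j>\ell}4^{-j}u^{2j}E_0\Lambda_j^2\le2\varepsilon^24^{-\ell}e^{\ell/100}\le\frac{2e^{-5}}K .
$$
Draw the $K$ coefficients independently from $\pi_0$, or independently from $\pi_1$. The resulting laws of the data have divergence at most $0.02$.

By Markov's inequality, except with probability $1/20$, at most $\varepsilon K$ coefficients differ from $0$ under $\pi_0$, or from $\vartheta$ under $\pi_1$. Suppose that an estimator had error below $\vartheta/2$ on $S$ with probability $3/4$ in every admissible configuration. Comparing the median of its coordinates with $\vartheta/2$ would give a test whose two error probabilities sum to at most $2(1/4+1/20)=0.6$. This contradicts the total variation bound. Thus $\mathcal R\ge c\,\varepsilon\sigma(\ell)/\ell$.

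The largest of the three lower bounds is at least a third of their sum, which completes the proof. ∎

*Proof of Proposition 3.1.* Insert $\tilde g_k,\tilde\mu_k$ into (2.4). The score is bounded, and its bias is
$$
\theta E(g_k-\tilde g_k)^2-E[(\mu_k-\tilde\mu_k)(g_k-\tilde g_k)],
$$
which is at most $2r$ in absolute value. The upper bound follows from (3.2), since $\min\{\delta,\lambda\}\le C\min\{\delta,\sqrt{\log K/n}\}+Cr$.

For the lower bound take $\tilde g_k=\tilde\mu_k=0$. The family with $f=g=0$ satisfies (A.8) with $\sigma(x)=\sqrt{x/n}$. The three arguments above then give every term except $r$.

For that term, use the first family of Lemma A.3 with $u=cr$. It has $|g|\le\sqrt r$ and $|\theta g+f|\le\sqrt r$, so it lies in $\mathcal B_r$ for every $w$. Choose $w$ so small that $nw^p\le c$ and $\chi\le1/(100K)$. Comparing $\theta_k\equiv0$ with $\theta_k\equiv u$ gives $\mathcal R(\mathcal B_r)\ge cr$. ∎
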